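\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}

\title{Stochastic Stability of Graph Convolutional Neural Networks,\\ One Link Loss at a Time}
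\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a graph convolutional neural network (GCNN) runs over links that fail at random, its output becomes random too. A theorem of Gao, Isufi and Ribeiro bounds the mean square deviation by an explicit multiple of the link loss probability, up to a second order remainder. This paper gives a short, self-contained proof of that theorem. To first order, a filter loses at most one link, and the resulting error can be read off entry by entry in the eigenbasis of the nominal graph. To the same order, at most one layer is affected, so the error passes through nominal layers only. The argument also lowers the factor $L^2$ in the stability constant to $L$, where $L$ is the depth, and an example shows that this order is optimal.
\end{abstract}

\section{Introduction}

Graph convolutional neural networks (GCNNs) alternate banks of graph filters with pointwise nonlinearities. The nodes of a physical network can evaluate them by exchanging messages with their neighbors. Some of these messages get lost, and one wants to know how far this moves the output.

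For deterministic changes of the graph, the work in \cite{GBR} established the stability of GCNNs with integral Lipschitz filters. For random link losses, the work in \cite{ILSL} studied the mean and variance of graph filters, and authors in \cite{SGNN} bounded the variance of multilayer architectures. The subject of this paper is the main result of Gao, Isufi and Ribeiro \cite[Thm.~2]{GIR}. If every link survives with probability $p$, the perturbed output $\tilde\bPhi(\bx)$ and the nominal output $\bPhi(\bx)$ satisfy
\begin{equation}\label{eq:source}
\E\big[\|\tilde\bPhi(\bx)-\bPhi(\bx)\|^2\big]\le n\alpha C_L^2\,L^2C_\sigma^{2L}F^{2L-2}\,(1-p)\|\bx\|^2+\cO\big((1-p)^2\big),
\end{equation}
where $n$ is the number of nodes, $L$ the depth, $F$ the width, and the other constants are defined below. The work in \cite{HKR} carried this bound, with its factor $L^2$, over to space-time architectures. Other probabilistic analyses concern a single perturbed graph rather than a sequence, with random edge changes \cite{WOV,TBSB} or random signals \cite{ZKZCD}.

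We know of no proof of \eqref{eq:source} simpler than the one in \cite{GIR}. That proof expands the second moment of a filter into products of error matrices and sorts the terms into three groups. One group cancels, one is of higher order, and one is controlled by a separate lemma built on two trace inequalities and a moment formula. An error recursion is then unrolled over the layers. We instead condition on how many failures occur, which makes the expansion, the lemma and the recursion unnecessary. The contributions are the following.

\begin{enumerate}[(i)]
\item \emph{Graph filters (Section \ref{sec:filter})}: We obtain the filter bound of \cite{GIR} from one identity for a single lost link [Thm.~\ref{thm:filter}]. The constant is unchanged, and it now controls the Frobenius norm of the whole error matrix.
\item \emph{GCNNs (Section \ref{sec:gcnn})}: We obtain \eqref{eq:source} from one inequality for a single perturbed layer [Thm.~\ref{thm:gcnn}]. The factor $L^2$ becomes $L$, and the signal may be chosen after the losses are known. The proof does not ask that perturbed filters be nonexpansive. That property is used in \cite{GIR}, but it does not follow from the hypotheses [Example \ref{ex:dependent}].
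\end{enumerate}

The individual tools are not new. The definitions and the observation \eqref{eq:gamma} come from \cite{GIR}, and the two matrices in \eqref{eq:squares} occur in the moment formulas of \cite{SGNN,GIR}. Keeping only single failures is a standard device of reliability theory; see \cite{EGKV} for a related perturbative treatment of neuron crashes, and \cite{TBSB} for an edge by edge analysis of one GCNN layer. Viewing a perturbation as an entrywise product in an eigenbasis is the idea behind the Daleckii--Krein formula \cite{Bhatia}. Bounding the effect of one layer by the norms of the others is also standard, as in \cite[Lemma 2]{NBS}. No result from these works is assumed.

Section \ref{sec:model} fixes the model, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusions} concludes. The two proofs are in the appendix and do not depend on the remarks or examples.

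\section{Link Losses in Graph Convolutional Neural Networks}\label{sec:model}

Let $\cG$ be a simple undirected graph with $n$ nodes, $m$ edges, degree matrix $\mathbf D$ and maximal degree $d$. The shift operator $\bS$ is either the adjacency matrix, in which case $\alpha=d$, or the Laplacian, in which case $\alpha=2$. Thus $\bS=\sum_e\bB_e$, where the edge $e=\{s,t\}$ contributes
\[
\bB_e=\bdelta_s\bdelta_t^\top+\bdelta_t\bdelta_s^\top\quad\text{(adjacency)},\qquad
\bB_e=(\bdelta_s-\bdelta_t)(\bdelta_s-\bdelta_t)^\top\quad\text{(Laplacian)},
\]
and $\bdelta_s$ is the $s$th coordinate vector. The square $\bB_e^2$ equals $\bdelta_s\bdelta_s^\top+\bdelta_t\bdelta_t^\top$ in the first case and $2\bB_e$ in the second, so
\begin{equation}\label{eq:squares}
\sum_e\bB_e^2=\mathbf D\quad\text{(adjacency)},\qquad \sum_e\bB_e^2=2\bS\quad\text{(Laplacian)}.
\end{equation}

\begin{definition}[Random edge sampling \cite{ILSL}]
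An RES$(\cG,p)$ shift is obtained from $\sum_e\bB_e$ by deleting each term independently with probability $q=1-p$.
\end{definition}

Coefficients $h_0,\dots,h_K$ and independent RES$(\cG,p)$ shifts $\bS_1,\dots,\bS_K$ define the nominal and perturbed graph filters
\begin{equation}\label{eq:filters}
\bH=\sum_{k=0}^Kh_k\bS^k,\qquad \tilde\bH=h_0\bI+\sum_{k=1}^Kh_k\,\bS_k\cdots\bS_1 .
\end{equation}
A GCNN of depth $L$ and width $F$ has $F_0=F_L=1$ input and output features, and $F_\ell=F$ features for $0<\ell<L$. Arrange the filters $\bH_\ell^{fg}$ of layer $\ell$ as the $F_\ell\times F_{\ell-1}$ blocks of a matrix $\bW_\ell$, and stack the features of that layer in a vector $\bx_\ell$. With a pointwise nonlinearity $\sigma$, the nominal GCNN is
\[
\bx_0=\bx,\qquad \bx_\ell=\sigma(\bW_\ell\,\bx_{\ell-1}),\qquad \bPhi(\bx)=\bx_L .
\]
Replacing every filter by its perturbed version gives the matrices $\tilde\bW_\ell$ and the random map $\tilde\bPhi$.

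Different layers draw their shifts independently. The filters within one layer may depend on each other in any way, for instance by sharing their shifts. The joint law is left implicit in \cite{GIR}. The same authors specify it in \cite[Sec.~II-A]{SGNN}, where all shifts are independent, which is a special case of the present setting.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_\Fro$ for the Frobenius norm. As in \cite{GIR}, the constant in $\cO(q^2)$ may depend on the graph and on the GCNN, but not on $p$.

\section{Stochastic Stability of Graph Filters}\label{sec:filter}

We recall the hypothesis that \cite{GIR} places on a filter, extract the part that is needed, and state the filter bound.

\subsection{Frequency Response Conditions}

The generalized frequency response of the filter \eqref{eq:filters} is $h(\blambda)=h_0+\sum_{k=1}^Kh_k\lambda_1\cdots\lambda_k$. For $\ba,\bb\in\mathbb R^K$, the Lipschitz gradient $\nabla_Lh(\ba,\bb)$ is the vector whose $r$th entry is $\partial h/\partial\lambda_r$ evaluated at $(a_1,\dots,a_r,b_{r+1},\dots,b_K)$. Let $\Lambda\subset\mathbb R$ be a set of frequencies that contains the eigenvalues of $\bS$.

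\begin{definition}[Generalized integral Lipschitz filter \cite{GIR}]\label{def:GIL}
A filter is generalized integral Lipschitz with constant $C_L$ if, for all $\ba,\bb\in\Lambda^K$,
\[
|h(\ba)|\le1,\qquad \|\nabla_Lh(\ba,\bb)\|\le C_L,\qquad \|\ba\odot\nabla_Lh(\ba,\bb)\|\le C_L,
\]
with $\odot$ the entrywise product.
\end{definition}

We use these conditions only at constant vectors $\ba=(a,\dots,a)$ and $\bb=(b,\dots,b)$. The first bounds the eigenvalues of the symmetric matrix $\bH$, so $\|\bH\|\le1$. The $r$th entry of $\nabla_Lh(\ba,\bb)$ is
\begin{equation}\label{eq:gamma}
\gamma_r(a,b)=\sum_{k=r}^Kh_k\,a^{r-1}b^{k-r},
\end{equation}
so the other two conditions together read
\begin{equation}\label{eq:gammabound}
\sum_{r=1}^K\gamma_r(a,b)^2\le\frac{C_L^2}{\max(1,a^2)}\qquad\text{for all }a,b\in\Lambda .
\end{equation}

\subsection{Link Losses in Graph Filters}

\begin{theorem}\label{thm:filter}
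If the filter \eqref{eq:filters} is generalized integral Lipschitz with constant $C_L$ [Def.~\ref{def:GIL}], then
\[
\E\big[\|\tilde\bH-\bH\|_\Fro^2\big]\le n\alpha C_L^2\,q+\cO(q^2).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

Since $\|\tilde\bH\bx-\bH\bx\|\le\|\tilde\bH-\bH\|_\Fro\|\bx\|$, Theorem \ref{thm:filter} implies \cite[Thm.~1]{GIR}. The proof also explains the constant: each of the $n$ eigenvectors of $\bS$ contributes at most $\alpha C_L^2$.

\begin{remark}[Weighted graphs]
Edge weights $w_e\in(0,1]$ can be included by replacing $\bB_e$ with $w_e\bB_e$. Because $w_e^2\le w_e$, the identities \eqref{eq:squares} become upper bounds in the semidefinite order, and the proof uses only these.
\end{remark}

\section{Stochastic Stability of Graph Convolutional Neural Networks}\label{sec:gcnn}

To pass from filters to GCNNs, we use the same condition on the nonlinearity as \cite{GIR}.

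\begin{definition}[Lipschitz nonlinearity]\label{def:sigma}
We call $\sigma$ Lipschitz with constant $C_\sigma$ if $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le C_\sigma|a-b|$ for all real $a,b$.
\end{definition}

\begin{theorem}\label{thm:gcnn}
Let a GCNN of depth $L$ and width $F$ have generalized integral Lipschitz filters with constant $C_L$ [Def.~\ref{def:GIL}] and a Lipschitz nonlinearity with constant $C_\sigma$ [Def.~\ref{def:sigma}]. Then
\[
\E\bigg[\sup_{\bx\ne\mathbf 0}\frac{\|\tilde\bPhi(\bx)-\bPhi(\bx)\|^2}{\|\bx\|^2}\bigg]\le Cq+\cO(q^2),
\qquad C=n\alpha C_L^2\,L\,C_\sigma^{2L}F^{2L-2}.
\]
In particular, since $L\le L^2$, the bound \eqref{eq:source} holds for every signal $\bx$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gcnn}.
\end{proof}

The factor $L$ counts the layers in which the failure can occur. Markov's inequality turns Theorem \ref{thm:gcnn} into the tail bound \cite[Cor.~1]{GIR}, with the smaller constant $C$.

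\section{Examples}\label{sec:examples}

The first example shows that the dependence of $C$ on the architecture cannot be improved in the setting of Section \ref{sec:model}.

\begin{example}
Let $\bS$ be the adjacency matrix of one edge, so that $n\alpha=2$. Give every filter the response $h(\blambda)=\lambda_1$ on $\Lambda=[-1,1]$, so that $C_L=1$. Take $\sigma(a)=C_\sigma a$, and let the filters of each layer share their shift. Then $\|\bPhi(\bx)\|=C_\sigma^LF^{L-1}\|\bx\|$, while a loss in any layer makes the output zero. The mean square deviation at a unit signal is therefore $(1-p^L)C_\sigma^{2L}F^{2L-2}=\frac12Cq+\cO(q^2)$.
\end{example}

The second example shows that a perturbed filter can have norm larger than one, and that \eqref{eq:source} is false if arbitrary dependence between layers is allowed.

\begin{example}\label{ex:dependent}
Let $\bS$ be the Laplacian of the path with edges $\{1,2\}$ and $\{2,3\}$. The interval $\Lambda=[0,3]$ contains the Laplacian spectra of all subgraphs. With $K=3$, the responses $1-\frac2{27}\lambda_1\lambda_2(3-\lambda_3)$ and $1-\frac23\lambda_1$ take values in $[-1,1]$ on $\Lambda^3$, so they satisfy Def.~\ref{def:GIL} for some finite $C_L$. Take $F=1$, $\sigma(a)=a$ and $L$ even. Draw $\bS_1,\bS_2,\bS_3$ once. Odd layers run the first filter over $(\bS_1,\bS_2,\bS_3)$, and even layers run the second over $(\bS_2,\bS_3,\bS_1)$.

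With probability $qp^5$ we have $\bS_1=\bS_3=\bS$ and $\bS_2=\bB:=\bB_{\{1,2\}}$. The perturbed filters are then $\mathbf T=\bI-\frac2{27}(3\bI-\bS)\bB\bS$ and $\mathbf R=\bI-\frac23\bB$. On the invariant plane with basis $(1,0,-1)^\top$, $(1,-2,1)^\top$, these operators have the matrices
\[
\bS=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad
\bB=\frac12\begin{pmatrix}1&3\\1&3\end{pmatrix},\quad
\mathbf T=\begin{pmatrix}25/27&-2/3\\0&1\end{pmatrix},\quad
\mathbf R=\begin{pmatrix}2/3&-1\\-1/3&0\end{pmatrix}.
\]
There $\mathbf{RT}$ has trace $68/81$ and determinant $-25/81$. Its characteristic polynomial equals $-12/81$ at $1$, so it has an eigenvalue $\rho>1$. Since $\mathbf R$ is symmetric on $\mathbb R^3$ with eigenvalues $1,1,-1/3$, it follows that $\|\mathbf T\|\ge\rho>1$. For a unit eigenvector $\bx$ associated with $\rho$, we have $\|\bPhi(\bx)\|\le1$ and hence
\[
\E\big[\|\tilde\bPhi(\bx)-\bPhi(\bx)\|^2\big]\ge qp^5(\rho^{L/2}-1)^2 .
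\]
Fixing $L$ with $(\rho^{L/2}-1)^2>6C_L^2L^2$ and letting $q\to0$ violates \eqref{eq:source}.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The stability theorem of \cite{GIR} is a first order statement in the link loss probability, so it is decided by what happens after a single failure. We proved it by examining one lost link in a filter and one perturbed layer in a GCNN. This needs spectral information on the nominal graph only, and it saves a factor $L$ in the constant. Like the original result, ours is informative for small loss probabilities, and we have not tried to optimize the second order term.

\appendix

\section{Proof of Theorem \ref{thm:filter}}\label{app:filter}

\begin{proof}
Say that the loss $(r,e)$ occurs if edge $e$ is missing from $\bS_r$. These $Km$ events are independent and have probability $q$, so two or more of them occur with probability at most $(Kmq)^2$. The matrix $\tilde\bH-\bH$ ranges over a finite set that does not depend on $p$, and it vanishes if there is no loss. If $(r,e)$ is the only loss, then $\bS_r=\bS-\bB_e$ and all other shifts equal $\bS$, so $\tilde\bH-\bH$ equals
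\[
\bDelta_{re}=-\sum_{k=r}^Kh_k\,\bS^{k-r}\bB_e\bS^{r-1}.
\]
This case has probability at most $q$. Therefore
\begin{equation}\label{eq:firstorder}
\E\big[\|\tilde\bH-\bH\|_\Fro^2\big]\le q\sum_{r,e}\|\bDelta_{re}\|_\Fro^2+\cO(q^2).
\end{equation}

Let $\bv_1,\dots,\bv_n$ be orthonormal eigenvectors of $\bS$ with eigenvalues $\mu_1,\dots,\mu_n$. By \eqref{eq:gamma},
\[
\bv_i^\top\bDelta_{re}\bv_j=-\gamma_r(\mu_j,\mu_i)\;\bv_i^\top\bB_e\bv_j .
\]
Square this identity, sum over $r$ using \eqref{eq:gammabound}, and then sum over $i$ and $e$. This gives
\[
\sum_{r,e}\|\bDelta_{re}\bv_j\|^2\le\frac{C_L^2}{\max(1,\mu_j^2)}\sum_e\|\bB_e\bv_j\|^2\le\alpha C_L^2 .
\]
The last step holds because, by \eqref{eq:squares}, the sum over $e$ equals $\bv_j^\top\mathbf D\bv_j\le d$ for the adjacency matrix and $2\mu_j\le2\max(1,\mu_j^2)$ for the Laplacian. Summing over $j$ bounds the sum in \eqref{eq:firstorder} by $n\alpha C_L^2$.
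\end{proof}

\section{Proof of Theorem \ref{thm:gcnn}}\label{app:gcnn}

\begin{proof}
Layer $\ell$ has $N_\ell=F_\ell F_{\ell-1}$ filters, and $N_1\cdots N_L=F^{2L-2}$. Each block of $\bW_\ell$ has norm at most one, so $\|\bW_\ell\|^2\le N_\ell$ by the Cauchy--Schwarz inequality. The nominal layer $\bz\mapsto\sigma(\bW_\ell\bz)$ thus fixes $\mathbf 0$ and multiplies squared distances by at most $C_\sigma^2N_\ell$.

Let $Z$ be the supremum in the theorem. It is bounded by a constant independent of $p$, because $\tilde\bPhi$ is one of finitely many Lipschitz maps that fix $\mathbf 0$. Say that layer $\ell$ fails if $\tilde\bW_\ell\ne\bW_\ell$. By the union bound this has probability at most $N_\ell Kmq$, so by independence two or more layers fail with probability $\cO(q^2)$. If no layer fails, then $Z=0$.

If only layer $\ell$ fails, it receives the nominal input $\bx_{\ell-1}$, and its output moves by at most $C_\sigma\|\tilde\bW_\ell-\bW_\ell\|_\Fro\|\bx_{\ell-1}\|$. Every other layer $j$ is nominal and contributes a factor $C_\sigma^2N_j$, to the bound on $\|\bx_{\ell-1}\|^2$ if $j<\ell$ and to the squared error if $j>\ell$. In this case
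\begin{equation}\label{eq:onelayer}
Z\le Z_\ell:=C_\sigma^{2L}F^{2L-2}\,\frac{\|\tilde\bW_\ell-\bW_\ell\|_\Fro^2}{N_\ell}.
\end{equation}
The fraction is the average of $\|\tilde\bH_\ell^{fg}-\bH_\ell^{fg}\|_\Fro^2$ over the filters of the layer. Theorem \ref{thm:filter} therefore yields
\[
\E[Z]\le\sum_{\ell=1}^L\E[Z_\ell]+\cO(q^2)\le L\,C_\sigma^{2L}F^{2L-2}\,n\alpha C_L^2\,q+\cO(q^2).\qedhere
\]
\end{proof}

\begin{remark}[Dependent layers]
Suppose that all realizations of all filters satisfy $\|\tilde\bH\|\le1$, which is the property used in \cite{GIR}. Then perturbed layers obey the same Lipschitz bound as nominal ones. Replacing the layers one at a time, the estimate behind \eqref{eq:onelayer} gives $\sqrt Z\le\sum_\ell\sqrt{Z_\ell}$ for every realization, and so $Z\le L\sum_\ell Z_\ell$. Under this extra assumption, \eqref{eq:source} holds for any dependence between the layers.
\end{remark}

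\begin{thebibliography}{99}

\bibitem{GBR} F.~Gama, J.~Bruna, A.~Ribeiro, Stability properties of graph neural networks, IEEE Transactions on Signal Processing 68 (2020). arXiv:1905.04497.

\bibitem{ILSL} E.~Isufi, A.~Loukas, A.~Simonetto, G.~Leus, Filtering random graph processes over random time-varying graphs, IEEE Transactions on Signal Processing 65 (2017).

\bibitem{SGNN} Z.~Gao, E.~Isufi, A.~Ribeiro, Stochastic graph neural networks, IEEE Transactions on Signal Processing 69 (2021). arXiv:2006.02684.

\bibitem{GIR} Z.~Gao, E.~Isufi, A.~Ribeiro, Stability of graph convolutional neural networks to stochastic perturbations, Signal Processing 188 (2021). arXiv:2106.10526.

\bibitem{HKR} S.~Hadou, C.~I.~Kanatsoulis, A.~Ribeiro, Space-time graph neural networks with stochastic graph perturbations, arXiv:2210.16270 (2022).

\bibitem{WOV} X.~Wang, E.~Ollila, S.~A.~Vorobyov, Graph convolutional neural networks sensitivity under probabilistic error model, IEEE Transactions on Signal and Information Processing over Networks (2024). arXiv:2203.07831.

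\bibitem{TBSB} L.~Testa, C.~Battiloro, S.~Sardellitti, S.~Barbarossa, Stability of graph convolutional neural networks through the lens of small perturbation analysis, arXiv:2312.12934 (2023).

\bibitem{ZKZCD} N.~Zhang, H.~Kenlay, L.~Zhang, M.~Cucuringu, X.~Dong, On the stability of graph convolutional neural networks: A probabilistic perspective, arXiv:2506.01213 (2025).

\bibitem{EGKV} E.-M.~El-Mhamdi, R.~Guerraoui, A.~Kucharavy, S.~Volodin, The probabilistic fault tolerance of neural networks in the continuous limit, arXiv:1902.01686 (2019).

\bibitem{Bhatia} R.~Bhatia, Matrix Analysis, Springer, 1997.

\bibitem{NBS} B.~Neyshabur, S.~Bhojanapalli, N.~Srebro, A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks, arXiv:1707.09564 (2017).

\end{thebibliography}

\end{document}
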